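# Low-rank plus Sparse Tensor Decomposition from Slices, with the Optimal Loss in Sparsity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether a tensor must be low-rank plus sparse when all of its slices are, each slice having its own subspaces and its own outliers. The answer is yes, and the loss in sparsity is an absolute constant. Suppose every slice of a real tensor of order $m\ge3$ has rank at most $r$ up to an evenly spread $\varepsilon$-fraction of outliers. Then, for any $\delta>0$, the tensor has Tucker ranks at most $R(m,r,\delta)$ up to a $(\Gamma\varepsilon+\delta)$-fraction of outliers in every slice, where
$$\Gamma=1+2^{1/3}+2^{2/3}\approx3.847 .$$
This requires no bound on the entries, no incoherence, and no relation between $\varepsilon$ and $r$. The constant $\Gamma$ is optimal for third-order tensors. The rank $R$ is independent of the dimensions but very large, so we also give a polynomial-time construction with polynomial ranks, which loses a factor $O(mr^2)$ in sparsity. The analogous statements for fibre-wise sparsity are false.

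## 1 Introduction

Multi-way data are often summarized by a few principal components together with a few exceptional entries. Cai, Li and Xia (2021) formalized this by a latent tensor $\mathcal T+\mathcal S$, in which $\mathcal T$ has small Tucker ranks and $\mathcal S$ occupies at most an $\alpha$-fraction of every slice. They estimated both parts by Riemannian optimization. Dong et al. (2022) and Shen and Xia (2023) developed further algorithms. These works take the model as given. We study when it holds.

Consider the exporter $\times$ importer $\times$ commodity array analyzed by Cai, Li and Xia. An analyst may believe that the trade matrix of each commodity follows the matrix robust PCA model (Candès et al., 2011; Chandrasekaran et al., 2011), and likewise the matrix of each exporter and each importer. The tensor model appears to demand much more, since it requires subspaces shared by all slices. *Does the matrix model on every slice already imply the tensor model, and how many more outliers must be allowed?*

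Fitting the slices in three directions gives three different tensors, none of which need have small Tucker ranks. A natural way to reconcile them is to carry linear relations from one slice to another. Such a relation involves about $r$ entries, so it typically contains an outlier once $r\varepsilon\gg1$. In that regime the decomposition of a single slice need not even be unique. One might therefore expect the loss to grow with $r$. We show that it does not.

The closest results we know come from three areas.

- **Tensor algebra.** Briët et al. (2023, Theorem 1.13) show that a real third-order tensor has Tucker ranks at most $r^2$ if every *linear combination* of parallel slices has rank at most $r$. Karam (2026) compares notions of tensor rank when slices have bounded rank. Neither treats a constant fraction of outliers.
- **Coding theory.** Ben-Sasson and Sudan (2006) and Viderman (2015) show that an array whose slices are close to a product code is itself close to a product code. The common subspaces are fixed in advance, and the loss depends on their minimum distance.
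- **Hypergraph regularity.** For binary arrays, Chernikov and Towsner (2020) and Terry and Wolf (2021) pass from slices of bounded VC dimension to a nearly block-constant array. Gishboliner, Shapira and Wigderson (2025) start from nearly block-constant slices and obtain single-exponential partitions, with a polynomial loss in the overall error fraction.

Real low-rank matrices are generally far from block-constant in Hamming distance, so the last group of results does not apply to our question.

### 1.1 Our Contributions

We show that the low-rank plus sparse tensor model can be recognized from its slices, and we determine the exact loss for third-order tensors. Table 1 compares the guarantees.

| Result | Structure of slices | Loss in error fraction | Error controlled |
|---|---|---|---|
| Viderman (2015) | one fixed product code | depends on code distance | on average |
| Gishboliner et al. (2025) | binary, nearly block-constant | polynomial | on average |
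| **Theorem 3.2** | real, rank $r$, arbitrary subspaces | factor $\Gamma$, optimal | in every slice |
| **Theorem 4.1** (polynomial rank) | the same | factor $36mr^2$ | in every slice |

*Table 1: Comparison with related literature.*

The proof has three parts. First, wherever three slice-wise fits agree, their common value almost always comes from a bounded list of low-rank tensors, however many outliers there are. Second, a sharp isoperimetric inequality shows that choosing one member of the list on each block of a grid loses at most the factor $\Gamma$. Third, the resulting average guarantee is converted into one for every slice, with no further factor lost.

### 1.2 Notations and Preliminaries of Tensor

A tensor $\mathcal A$ is a real function on $\Omega=[d_1]\times\cdots\times[d_m]$, where $m\ge3$. We write a cell as $\omega=(x,y,z,w)$, where $x,y,z$ are the first three indices and $w$ collects any others. A mode-$j$ *slice* fixes the $j$th index. A mode-$j$ *fibre* fixes all the other indices. We write $\mathcal A_z$ for a mode-3 slice.

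Densities, expectations and $\|\cdot\|_2$ refer to the uniform probability measure on the relevant index set. The density of $\{\mathcal A\ne\mathcal B\}$ is denoted by $\operatorname{dist}(\mathcal A,\mathcal B)$. We use three classes of tensors:

- $\mathbb M_r$: in every mode, the fibres span at most $r$ dimensions. That is, all Tucker ranks are at most $r$.
- $\mathbb S_\alpha$: the support has density at most $\alpha$ in every slice. This is the class of Cai, Li and Xia (2021).
- $\mathbb L_{j,r}$: every mode-$j$ slice, viewed as a tensor of order $m-1$, belongs to $\mathbb M_r$.

A *box* is a product subset of $\Omega$. A *grid* is the partition into boxes induced by partitions of the sets $[d_j]$. Given tensors $\mathcal T_1,\dots,\mathcal T_N$, a *selector* is a map $\sigma:\Omega\to[N]$ that is constant on the boxes of a grid. We put $\mathcal T_\sigma(\omega)=\mathcal T_{\sigma(\omega)}(\omega)$. Multiplying by the indicator of a box does not raise Tucker ranks, so
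$$\mathcal T_1,\dots,\mathcal T_N\in\mathbb M_D\ \text{ and at most $M$ boxes}\quad\Longrightarrow\quad\mathcal T_\sigma\in\mathbb M_{MD}.\tag{1.1}$$

## 2 Slice-wise Low-rank plus Sparse Model

We use two forms of the hypothesis.

**Assumption 1.** For every $j\in[m]$ there is $\mathcal L^{(j)}\in\mathbb L_{j,r}$ with $\mathcal A-\mathcal L^{(j)}\in\mathbb S_\varepsilon$.

**Assumption 2.** Every slice of $\mathcal A$, viewed as a tensor of order $m-1$, belongs to $\mathbb M_r+\mathbb S_\varepsilon$.

For $m=3$, Assumption 2 says that each slice has rank at most $r$ after changing at most an $\varepsilon$-fraction of each row and column. It implies Assumption 1, by stacking the low-rank parts of the mode-$j$ slices into $\mathcal L^{(j)}$. Assumption 1 is also necessary for $\mathcal A\in\mathbb M_r+\mathbb S_\varepsilon$.

The following $d\times d\times d$ examples show what can be expected. Let $\mathbf G$ be a $d\times d$ matrix with algebraically independent entries. A matrix of rank $R$ is a polynomial function of $2Rd$ parameters, so it agrees with $\mathbf G$ in at most $2Rd$ entries.

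**Example 2.1** (Two directions are not enough). The tensor $\mathcal A(x,y,z)=\mathbf G(x,y)$ has rank-one slices in modes 1 and 2. Nevertheless, $\operatorname{dist}(\mathcal A,\mathbb M_R)\ge1-2R/d$.

**Example 2.2** (The outliers cannot be made sparse in every fibre). Let $\mathcal A(x,y,z)=\mathbf 1\{x=z\}\mathbf G(x,y)$. Every slice has rank one or is diagonal, so Assumption 2 holds with $r=1$ and $\varepsilon=1/d$.

Suppose $\mathcal T\in\mathbb M_R$ differs from $\mathcal A$ on at most an $\alpha$-fraction of every fibre, as in the model of Dong et al. (2022). The matrix $\mathcal T(x,y,x)$ has rank at most $R$ and agrees with $\mathbf G$ in at least $(1-\alpha)d^2$ entries. Hence $R\ge(1-\alpha)d/2$. Measuring sparsity by slices is thus essential to our results.

**Example 2.3** (Triangles of a random graph). Let
$$\mathcal A(x,y,z)=\mathbf F_{12}(x,y)\,\mathbf F_{23}(y,z)\,\mathbf F_{13}(x,z),$$
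where all matrix entries are independent Bernoulli$(t)$ variables. This array is classical in hypergraph regularity. Omitting one factor gives a tensor with rank-one slices in one direction, and changes about a $t^2(1-t)$-fraction of the entries. We will see that $t=2^{-1/3}$ is extremal.

## 3 General Decomposition Guarantees

We begin with the overall fraction of outliers. Note that $\operatorname{dist}(\mathcal A,\mathbb L_{j,r})$ is the average distance of a mode-$j$ slice from $\mathbb M_r$. For $m=3$, it is the average normalized rigidity of these slices in the sense of Valiant (1977).

**Theorem 3.1.** *For all $m\ge3$, $r\ge1$ and $\delta>0$ there is $R=R(m,r,\delta)$ such that every real tensor $\mathcal A$ of order $m$ satisfies*
$$\operatorname{dist}(\mathcal A,\mathbb M_R)\le\frac\Gamma3\sum_{j=1}^3\operatorname{dist}(\mathcal A,\mathbb L_{j,r})+\delta .$$

Our main result has the same constant and allows no exceptional slices.

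**Theorem 3.2.** *For all $m\ge3$, $r\ge1$ and $\delta>0$ there is $R=R(m,r,\delta)$ such that, for every $\varepsilon\ge0$ and all dimensions, Assumption 1 implies $\mathcal A\in\mathbb M_R+\mathbb S_{\Gamma\varepsilon+\delta}$. Consequently,*
$$\mathbb M_r+\mathbb S_\varepsilon\ \subset\ \bigcap_{j=1}^m\big(\mathbb L_{j,r}+\mathbb S_\varepsilon\big)\ \subset\ \mathbb M_R+\mathbb S_{\Gamma\varepsilon+\delta}.$$

The conclusion for subarrays of order $k$ is exactly Assumption 2 for subarrays of order $k+1$. Induction therefore reduces the hypothesis to matrices.

**Corollary 3.3.** *Suppose every matrix obtained by fixing $m-2$ indices of $\mathcal A$ belongs to $\mathbb M_r+\mathbb S_\varepsilon$. Then, for every $\delta>0$, we have $\mathcal A\in\mathbb M_R+\mathbb S_{\Gamma^{m-2}\varepsilon+\delta}$ with $R=R(m,r,\delta)$.*

The constant $\Gamma$ cannot be lowered, even for small $\varepsilon$.

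**Theorem 3.4.** *Let $m=3$ and $\Gamma'<\Gamma$. There are arbitrarily small $\varepsilon>0$ with the following property: for every $R$, some tensor satisfies Assumption 1 with $r=1$ and has $\operatorname{dist}(\mathcal A,\mathbb M_R)>\Gamma'\varepsilon$. The same statement holds for Assumption 2, with $r$ depending only on $\varepsilon$ and $\Gamma'$.*

Extending these tensors constantly along further modes shows that Theorem 3.1 is optimal for every $m$. We do not claim optimality of Theorem 3.2 for $m\ge4$, where more than three directions are available.

*Remarks on the conclusions of Theorem 3.2.* The slack $\delta$ is necessary: the diagonal tensor has $r=1$, $\varepsilon=0$ and Tucker ranks $d$. The theorem asserts that a decomposition exists. It does not assert identifiability, which requires conditions such as spikiness. Finally, the proof uses Szemerédi's regularity lemma, so its bound on $R$ is of tower type. We do not know whether polynomial ranks are compatible with a loss independent of $r$.

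## 4 When Outliers are Rare

When $\varepsilon$ is small compared with $r^{-2}$, the slice-wise fits can be merged efficiently. For each mode, the procedure selects a few reference slices and rebuilds all slices from their subspaces. It then patches the $m$ resulting tensors together. Section 5.4 gives the details.

**Theorem 4.1.** *Suppose Assumption 2 holds, $\alpha\in(0,1)$ and $\alpha\ge36mr^2\varepsilon$. Then $\mathcal A\in\mathbb M_R+\mathbb S_\alpha$ with*
$$R\le m\Big(\frac{16mr^2}{\alpha}\Big)^{m-1}\log_2\frac{4m}{\alpha}.$$
*Given the decompositions of the slices, this decomposition can be computed with polynomially many arithmetic operations and comparisons.*

For $m=3$, the output of any matrix robust PCA method can therefore be converted into a tensor decomposition, provided its residuals are sparse in each row and column. The method need not have recovered any ground truth.

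## 5 Proofs of Theorems

A quantity is called *bounded* if it has an upper bound depending only on the stated order, rank, list-size and tolerance parameters. Such bounds never depend on the dimensions. The lemmas in Section 6 do not use this section.

### 5.1 Proof of Theorem 3.1

Let $\mathcal L^{(j)}\in\mathbb L_{j,r}$ be closest to $\mathcal A$. Apply Lemma 6.2 and then Lemma 6.6 with $\eta=\delta/12$, and use (1.1). ∎

### 5.2 Proof of Theorem 3.2

Put $\eta=\delta/(m+14)$ and $\beta=\Gamma\varepsilon+14\eta$.

**Step 1: controlling every slice of one mode.** We construct a tensor $\mathcal T^{(3)}$ of bounded Tucker ranks whose error has density at most $\beta$ in every mode-3 slice.

Take $\mathcal T_1,\dots,\mathcal T_N$ from Lemma 6.2, and let $M$ be the corresponding bound in Lemma 6.6. Let $\Omega'$ be the index set of a mode-3 slice, and let $h_{z,a}$ be the indicator on $\Omega'$ of $\{\mathcal A_z=(\mathcal T_a)_z\}$. The best selector on a grid $\mathcal P$ of $\Omega'$ matches $\mathcal A_z$ on the fraction
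$$s(z,\mathcal P)=\mathbb E\max_a\mathbb E[h_{z,a}\mid\mathcal P].$$
It suffices to find one grid of bounded size with $s(z,\mathcal P)\ge1-\beta$ for all $z$. Grouping the indices $z$ by their best selectors then gives a bounded grid on $\Omega$, and (1.1) applies.

Start with the trivial grid $\mathcal P_0$. If some $z_t$ has $s(z_t,\mathcal P_{t-1})<1-\beta$, refine $\mathcal P_{t-1}$ to a grid $\mathcal P_t$ such that
$$\Big|\mathbb E\big[(h_{z_t,a}-\mathbb E[h_{z_t,a}\mid\mathcal P_t])\mathbf 1_B\big]\Big|\le\eta/M\quad\text{for all $a$ and all boxes }B\subset\Omega'.\tag{5.1}$$
This multiplies the number of boxes by a bounded factor, by the argument of Frieze and Kannan (1999). Indeed, refining by a box that violates (5.1) increases $\sum_a\|\mathbb E[h_{z_t,a}\mid\mathcal P]\|_2^2$ by at least $(\eta/M)^2$, and this sum is at most $N$.

Suppose the process runs for $n$ steps. Form new tensors from the slices $z_1,\dots,z_n$ of $\mathcal A$, $\mathcal L^{(j)}$ and $\mathcal T_a$. The rank bounds are preserved. The error bounds in Assumption 1 and Lemma 6.2 are also preserved, since they hold in every slice. Lemma 6.6 therefore gives a partition of $\Omega'$ into at most $M$ boxes $B_b$, and labels $a(t,b)$, with
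$$\frac1n\sum_{t=1}^n\sum_b\mathbb E\big[h_{z_t,a(t,b)}\mathbf 1_{B_b}\big]\ge1-\Gamma\varepsilon-12\eta=1-\beta+2\eta .$$

Let $\phi_{t,b}=\mathbb E[\mathbf 1_{B_b}\mid\mathcal P_t]$. Conditional expectation is self-adjoint, so by (5.1), replacing $\mathbf 1_{B_b}$ with $\phi_{t,b}$ lowers the left side by at most $\eta$. On the other hand, $\sum_b\phi_{t-1,b}=1$ implies
$$\sum_b\mathbb E\big[h_{z_t,a(t,b)}\phi_{t-1,b}\big]\le s(z_t,\mathcal P_{t-1})<1-\beta .$$
Subtracting gives
$$\eta<\frac1n\sum_b\sum_{t=1}^n\|\phi_{t,b}-\phi_{t-1,b}\|_2\le\frac M{\sqrt n}.$$
The last inequality holds because, for each $b$, the squared norms of the martingale increments sum to at most 1. Thus $n<(M/\eta)^2$, and the process ends with a bounded grid.

Permuting the modes gives, for each $j\in[m]$, a tensor $\mathcal T^{(j)}$ of bounded ranks. Its error indicator $E_j=\mathbf 1\{\mathcal A\ne\mathcal T^{(j)}\}$ has mean at most $\beta$ on every mode-$j$ slice.

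**Step 2: controlling all modes at once.** Given a grid $\mathcal P$ on $\Omega$, let $\sigma$ choose in each box an index $j$ minimizing $\mathbb E[E_j\mid\mathcal P]$. Let $\bar E$ be this minimum. For every $l$ we have $\bar E\le\mathbb E[E_l\mid\mathcal P]$, so $\bar E$ has mean at most $\beta$ on every slice of every mode.

Call a slice *bad* if $E_\sigma$ has mean greater than $\beta+\eta$ on it. Suppose the bad slices of some mode have a union $W$ of density $\rho>\eta$. Refine $\mathcal P$ by $W$ to obtain $\mathcal P'$, and let $\Delta$ be the increase in $\sum_j\|\mathbb E[E_j\mid\mathcal P]\|_2^2$. By Cauchy–Schwarz,
$$\eta\rho\le\mathbb E[(E_\sigma-\bar E)\mathbf 1_W]=\sum_j\mathbb E\Big[\big(\mathbb E[E_j\mid\mathcal P']-\mathbb E[E_j\mid\mathcal P]\big)\mathbf 1_{W\cap\{\sigma=j\}}\Big]\le\sqrt{\Delta\rho}.$$
Hence $\Delta\ge\eta^3$. Starting from the trivial grid, after at most $m/\eta^3$ refinements at most an $\eta$-fraction of the slices in each mode are bad.

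Now modify $\sigma$: on a cell that lies in a bad slice, choose the first mode in which its slice is bad. The result is still a selector on a bounded grid.

Consider a slice of mode $l$. Bad slices of other modes occupy at most an $(m-1)\eta$-fraction of it. On the remaining cells, the error is $E_l$ if the slice is bad and the old $E_\sigma$ otherwise. The total error density is at most $\beta+m\eta=\Gamma\varepsilon+\delta$. ∎

### 5.3 Proof of Theorem 3.4

**Step 1: Assumption 1.** Take Example 2.3 with $t=2^{-1/3}$. Obtain $\mathcal L^{(j)}\in\mathbb L_{j,1}$ by omitting the factor that does not involve index $j$. Since $\Gamma=(2^{1/3}-1)^{-1}$, each cell satisfies
$$\mathbb P(\mathcal A=1)=\tfrac12,\qquad\mathbb P(\mathcal A\ne\mathcal L^{(j)})=t^2(1-t)=\tfrac1{2\Gamma}.$$

By the bounded differences inequality, the error density in a given slice deviates from its mean by $\tau$ with probability at most $2e^{-c\tau^2d}$. For a given box $B$, the quantity $\mathbb E[(\mathcal A-\frac12)\mathbf 1_B]$ exceeds $\tau$ in absolute value with probability at most $2e^{-c\tau^2d^2}$. There are $3d$ slices and at most $8^d$ boxes. So we can choose realizations for which all these deviations are $o(1)$ as $d\to\infty$.

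Fix $R$ and $\eta$, and let $\mathcal T\in\mathbb M_R$. By Lemma 6.3, $\mathbf 1\{\mathcal T\ne0\}$ is within distance $\eta$ of a binary function that is constant on the boxes of a bounded grid. By the box estimate, any such function is at distance $\frac12-o(1)$ from $\mathcal A$. Therefore
$$\operatorname{dist}(\mathcal A,\mathcal T)\ge\operatorname{dist}(\mathcal A,\mathbf 1\{\mathcal T\ne0\})\ge\tfrac12-\eta-o(1).$$

Place $n$ copies of $\mathcal A$ along the block diagonal, with zeros elsewhere. This keeps $r=1$ and divides both the slice errors and the distance bound by $n^2$. Take $\varepsilon$ slightly larger than $1/(2\Gamma n^2)$, then $\eta$ small, and then $d$ large.

**Step 2: Assumption 2.** Choose $S\subset\mathbb Z_b$ with $t'=|S|/b$ close to $t$, and let $b$ divide $d$. Using independent uniform $\mathbb Z_b$-valued labels, put
$$\mathcal A(x,y,z)=\mathbf 1_S(\varphi_{12}(x,y)+z)\,\mathbf 1_S(\varphi_{23}(y,z)+x)\,\mathbf 1_S(\varphi_{13}(x,z)+y).$$
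Define $\mathcal L^{(3)}$ by omitting the first factor, and the other two fits symmetrically. For fixed $z$, each remaining factor is a matrix of rank at most $b$. Thus $\mathcal L^{(j)}\in\mathbb L_{j,b^2}$.

For fixed $(x,z)$, the third factor equals 1 for exactly a $t'$-fraction of the indices $y$, and the other two factors are independent across $y$. By Hoeffding's inequality and symmetry, with probability tending to one all rows and columns of all slices have error density $t'^2(1-t')+o(1)$. The argument of Step 1 gives
$$\operatorname{dist}(\mathcal A,\mathbb M_R)\ge\min\{t'^3,1-t'^3\}-o(1).$$
The ratio of this distance bound to the error density tends to $\Gamma$ as $t'\to t$.

Finally, place copies in the blocks $(i,j,k)\in\mathbb Z_n^3$ with $i+j+k=0$. Each fibre meets exactly one copy. Both quantities are divided by $n$, and the fitted slices have rank at most $nb^2$. ∎

### 5.4 Proof of Theorem 4.1

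Put $\beta=\alpha/(2m)$, $\eta=\beta/4$ and $\tau=2(r+1)\varepsilon$. Stack the low-rank parts of the mode-$j$ slices into $\mathcal L^{(j)}$. By Assumption 2, for $j\ne l$, the tensors $\mathcal L^{(j)}$ and $\mathcal L^{(l)}$ differ on at most a $2\varepsilon$-fraction of each subarray with indices $j$ and $l$ fixed.

**Step 1: reference slices.** Write
$$\mathcal L^{(2)}=\langle\mathbf b(x,y,w),\mathbf c(y,z)\rangle,\qquad\mathcal L^{(1)}=\langle\mathbf b'(x,y,w),\mathbf c'(x,z)\rangle,$$
with vectors in $\mathbb R^r$. Apply Lemma 6.1 to $\mathbf c$ and to $\mathbf c'$, and let $K\subset[d_3]$ be the union of the two resulting sets. For $l\ne3$, let $U_l$ be the span of the mode-$l$ fibres of the slices $\mathcal L^{(3)}_k$, $k\in K$. Then $\dim U_l\le2r^2/\eta$.

Fix $z$. Call $y$ *good* if $\mathbf c(y,z)=\sum_{k\in K}\lambda_k(y)\mathbf c(y,k)$ for some coefficients. We may take at most $r$ of them nonzero. For good $y$, put
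$$\mathbf P(x,y,w)=\sum_k\lambda_k(y)\mathcal L^{(3)}(x,y,k,w).$$
The same combination of slices of $\mathcal L^{(2)}$ equals $\mathcal L^{(2)}(x,y,z,w)$. Hence $\mathbf P(\cdot,y,\cdot)$ is within distance $\tau$ of $\mathcal L^{(3)}(\cdot,y,z,\cdot)$, and it belongs to $\bigotimes_{l\ne2,3}U_l$.

Define good $x$ and an array $\mathbf Q$ symmetrically from $\mathbf c'$. The mode-2 fibres of $\mathbf Q$ lie in $U_2$. In each of the two modes, all but an $\eta$-fraction of the indices are good.

**Step 2: rebuilding one slice.** View $\mathbf B=\mathcal L^{(3)}_z$, $\mathbf P$ and $\mathbf Q$ as matrices with rows $v=(x,w)$ and columns $y$. Call a row good if its $x$ is good, and give it the weight $\rho(v)=\operatorname{dist}(\mathbf B(v,\cdot),\mathbf Q(v,\cdot))$. The average weight of the good rows is at most $\tau$.

Restrict $\mathbf B$ to its good rows and columns. Choose a row basis $I$ greedily in order of increasing weight, and choose good columns $J$ with $\mathbf B(I,J)$ invertible. Then $|I|=|J|\le r$. Form the skeleton approximation
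$$\widehat{\mathbf B}=\mathbf P(\cdot,J)\,\mathbf B(I,J)^{-1}\,\mathbf Q(I,\cdot)\ \in\ \bigotimes_{l\ne3}U_l ,$$
interpreted as zero if $I$ is empty.

The equality $\mathbf P(v,J)=\mathbf B(v,J)$ fails for at most an $r\tau$-fraction of the rows. For a good row where it holds, $\mathbf P(v,J)\mathbf B(I,J)^{-1}$ is the coefficient vector of that row in the basis $I$. This vector is supported on rows of weight at most $\rho(v)$. So $\widehat{\mathbf B}$ errs in that row on at most $r\rho(v)d_2$ good columns. Altogether,
$$\operatorname{dist}(\widehat{\mathbf B},\mathcal A_z)\le2\eta+2r\tau+\varepsilon\le2\eta+9r^2\varepsilon\le\beta .$$

Stack these slices, and repeat for every mode. This gives tensors $\mathcal T^{(j)}$ with Tucker ranks at most $(2r^2/\eta)^{m-1}$. The error set $E_j$ of $\mathcal T^{(j)}$ has density at most $\beta$ in each mode-$j$ slice.

**Step 3: patching with few boxes.** Put $X_j^0=[d_j]$ and
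$$W_j^t=\bigcup_{l\ne j}\{\omega\in E_l:\omega_l\in X_l^t\}.$$
Let $X_j^{t+1}$ consist of those $i\in X_j^t$ whose slice meets $W_j^t$ in density greater than $2(m-1)\beta$.

Induction and Markov's inequality give $|X_j^t|\le2^{-t}d_j$. In particular, $W_j^t$ has density at most $(m-1)2^{-t}$ in every mode-$j$ slice. Thus $X_j^{t+1}$ is empty once $2^{-t}\le2\beta$.

Define the *level* of an index $i$ of mode $j$ as the largest $t$ with $i\in X_j^t$. There are at most $\log_2(2/\beta)$ levels. At each cell use $\mathcal T^{(j)}$, where $j$ is the first mode whose index has maximal level. The cells with a given $j$ and a given maximal level form a box, which yields the rank bound.

Consider a mode-$j$ slice of level $t$. Its errors lie in $E_j\cup W_j^t$, and its index is not in $X_j^{t+1}$. Their density is therefore at most $(2m-1)\beta\le\alpha$. Every step uses only Gaussian elimination, sorting and counting. ∎

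## 6 Technical Lemmas

**Lemma 6.1** (Reference indices). *Let $V,Z$ be finite sets, $\mathbf c:V\times Z\to\mathbb R^r$ and $\eta>0$. There is $K\subset Z$ with $|K|\le r/\eta$ such that, for every $z\in Z$,*
$$\mathbf c(v,z)\in\operatorname{span}\{\mathbf c(v,k):k\in K\}$$
*for all but an $\eta$-fraction of $v\in V$.*

*Proof.* Start with $K=\emptyset$ and repeatedly add a violating $z$. Each addition increases the dimension of the span, averaged over $v$, by more than $\eta$. That average never exceeds $r$. ∎

Given $\mathcal L^{(1)},\mathcal L^{(2)},\mathcal L^{(3)}$, let $G$ be the set of cells where all three coincide. A list of tensors *misses* a cell of $G$ if none of its members takes the common value there.

**Lemma 6.2** (A bounded list of candidates). *Let $\mathcal L^{(j)}\in\mathbb L_{j,r}$ for $j=1,2,3$, and let $\eta>0$. There are $\mathcal T_1,\dots,\mathcal T_N\in\mathbb M_D$, with $N$ and $D$ depending only on $m,r,\eta$, such that the missed cells have density at most $3\eta$ in every mode-3 slice.*

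*Proof.* Put $v=(x,y,w)$, and write
$$\mathcal L^{(2)}(v,z)=\langle\mathbf b(v),\mathbf c(y,z)\rangle,\qquad\mathcal L^{(1)}(v,z)=\langle\mathbf b'(v),\mathbf c'(x,z)\rangle,$$
with vectors in $\mathbb R^r$. Apply Lemma 6.1 to $\mathbf 1_G(v,z)\mathbf c(y,z)$ and to $\mathbf 1_G(v,z)\mathbf c'(x,z)$. Let $K$ be the union of the two resulting sets.

For $l\ne3$, let $U_l$ be the span of the mode-$l$ fibres of the slices $\mathcal L_k^{(3)}$, $k\in K$. These spaces have bounded dimension. It suffices to find, for each $z$, a bounded list in the fixed space $\mathbb U=\bigotimes_{l\ne3}U_l$. After padding the lists with zeros, stacking their $a$th members gives a tensor $\mathcal T_a$ of bounded Tucker ranks.

Fix $z$. For each $J\subset K$ and each $y$, choose coefficients with $\mathbf c(y,z)=\sum_{k\in J}\lambda^J_k(y)\mathbf c(y,k)$ if this is possible, and set them to zero otherwise. Choose $\nu_k^J(x)$ in the same way for $\mathbf c'$. Define
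$$P_J(v)=\sum_{k\in J}\lambda_k^J(y)\mathcal L^{(3)}(v,k),\qquad Q_J(v)=\sum_{k\in J}\nu_k^J(x)\mathcal L^{(3)}(v,k).$$

Let $(v,z)\in G$, with $v$ outside the two exceptional sets of Lemma 6.1. These have total density at most $2\eta$. For $J=\{k\in K:(v,k)\in G\}$, both sets of coefficients exist, and the three fits agree at every cell used in the sums. Thus $P_J(v)$ and $Q_J(v)$ both equal the common value at $(v,z)$.

It remains to cover the values of $P_J$ on $H=\{P_J=Q_J\}$, for each fixed $J$, up to a set of density $\eta2^{-|K|}$. The mode-1 fibres of $P_J$ lie in $U_1$. Hence
$$P_J(x,y,w)=\langle\mathbf u(x),\mathbf p(y,w)\rangle,$$
where the coordinates of $\mathbf u$ form a basis of $U_1$. Also, each $Q_J(i,\cdot,\cdot)$ lies in $\bigotimes_{l\ne1,3}U_l$.

Apply Lemma 6.1 to $\mathbf 1_H(x,y,w)\mathbf u(x)$, with tolerance $\eta2^{-|K|}$, to obtain a set $I\subset[d_1]$ of bounded size. For each $I'\subset I$, choose *linear* functionals $\Lambda_i^{I'}$ such that $\mathbf s=\sum_{i\in I'}\Lambda_i^{I'}(\mathbf s)\mathbf u(i)$ for all $\mathbf s\in\operatorname{span}\{\mathbf u(i):i\in I'\}$. The array
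$$(x,y,w)\mapsto\sum_{i\in I'}\Lambda_i^{I'}(\mathbf u(x))\,Q_J(i,y,w)$$
belongs to $\mathbb U$. At a nonexceptional cell of $H$, it equals $P_J$ for the choice $I'=\{i\in I:(i,y,w)\in H\}$. These arrays, over all $J$ and $I'$, form the required list. ∎

The next lemma is a weak form of semialgebraic regularity (Fox, Pach and Suk, 2016). We include a direct proof.

**Lemma 6.3** (Zero sets). *Let $\mathcal B\in\mathbb M_D$ have order at most $m$, and let $\eta>0$. There is a grid, of size bounded in terms of $m,D,\eta$, such that $\{\mathcal B=0\}$ differs from a union of its boxes on a set of density at most $\eta$.*

*Proof.* Fix a mode with index $x$, and write $\mathcal B(x,v)=\langle\mathbf u(x),\mathbf b(v)\rangle$ with vectors in $\mathbb R^D$. Apply Lemma 6.1 to $\mathbf 1\{\mathcal B(x,v)=0\}\mathbf u(x)$. It gives a set $I$ of bounded size such that, for every $x$ and all but an $\eta/(2m)$-fraction of $v$,
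$$\mathcal B(x,v)=0\iff\mathbf u(x)\in\operatorname{span}\{\mathbf u(i):i\in I,\ \mathcal B(i,v)=0\}.$$
Here the implication from right to left always holds.

Classify $x$ according to which subsets of $\{\mathbf u(i):i\in I\}$ span $\mathbf u(x)$. Two slices in the same class have zero sets differing in density at most $\eta/m$. Doing this in every mode gives a grid.

Draw $\omega$ uniformly, and draw $\omega'$ uniformly from its box. Changing one coordinate at a time shows that exactly one of $\mathcal B(\omega),\mathcal B(\omega')$ vanishes with probability at most $\eta$. Since $\min\{p,1-p\}\le2p(1-p)$, taking the majority in each box proves the claim. ∎

The constant $\Gamma$ comes from the following inequality. For comparison, when the symbol 0 does not occur, the Efron–Stein inequality gives the same statement with 6 in place of $\Gamma$.

**Lemma 6.4** (Isoperimetry). *Let $\xi_1,\xi_2,\xi_3$ be independent finite-valued random variables. Let $f_k\in\{0,\dots,N\}$ be a function of the two variables other than $\xi_k$. Let $g\in\{0,\dots,N\}$ and $e$ be any random variables on the same space satisfying*
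$$e\ge\sum_{k=1}^3\mathbf 1\{g\ne f_k\}\qquad\text{and}\qquad e\ge\mathbf 1\{g=0\}.$$
*Then $1-\max_{a\ge1}\mathbb P(g=a)\le(\Gamma/3)\,\mathbb Ee$.*

*Proof.* Put $\psi_n(p)=n(p^{1-1/n}-p)$, with $\psi_1(p)=1-p$. These functions are concave on $[0,1]$ and satisfy $\psi_3\le\psi_2\le\psi_1$. For $\theta\in(0,1)$ and $\bar\theta=1-\theta$, define
$$\Phi_n(p)=\min\{\theta\psi_n(p),\ \bar\theta\psi_n(1-p)\}.$$
This function is concave and vanishes at 0 and 1.

**Step 1: a weighted inequality for events.** Let $n\le3$. Suppose each event $F_k$, $k\le n$, is determined by the independent variables $\xi_1,\dots,\xi_n$ other than $\xi_k$. We claim that every event $E$ of probability $p$ satisfies
$$\sum_{k=1}^n\big[\theta\,\mathbb P(F_k\setminus E)+\bar\theta\,\mathbb P(E\setminus F_k)\big]\ge\Phi_n(p).\tag{6.1}$$
For $n=1$ this holds because $F_1$ is empty or the whole space.

To pass from $n\in\{1,2\}$ to $n+1$, put $h=\mathbb P(E\mid\xi_{n+1})$ and $c=\mathbb P(F_{n+1})$. Conditioning on $\xi_{n+1}$ bounds the left side below by $\mathbb E\phi(h)$, where
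$$\phi(h)=\Phi_n(h)+\theta(c-h)_++\bar\theta(h-c)_+ .$$
The function $\phi$ is concave on each of $[0,c]$ and $[c,1]$. It therefore dominates its piecewise linear interpolant $\ell$ at $0,c,1$. Moreover, $\ell$ is convex, because
$$\phi(c)\le\min\{\theta(1-c),\bar\theta c\}\le c(1-c)=(1-c)\phi(0)+c\,\phi(1).$$
By Jensen's inequality, it suffices to show $\ell(p)\ge\Phi_{n+1}(p)$.

We may assume $0<p<1$. Complementing all events and exchanging $\theta$ with $\bar\theta$ if necessary, we may also assume $p\le c$. Then
$$\ell(p)=\theta(c-p)+p\,\Phi_n(c)/c .$$
If $\Phi_n(c)=\theta\psi_n(c)$, the AM–GM inequality gives
$$\ell(p)=\theta\big[c+np\,c^{-1/n}-(n+1)p\big]\ge\theta\psi_{n+1}(p).$$

Otherwise $\Phi_n(c)=\bar\theta\psi_n(1-c)<\theta\psi_n(c)$, and so $c<1$. We show that $\ell(p)\ge\bar\theta\psi_n(1-p)$, which suffices since $\psi_n\ge\psi_{n+1}$. This is immediate for $n=1$. For $n=2$, put $s=\sqrt{1-c}$ and $t=\sqrt{1-p}\ge s$. Then
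$$\psi_2(1-p)-\frac pc\,\psi_2(1-c)=\frac{2(1-t)(c-p)}{(1+s)(s+t)}\le\frac{1-s}s(c-p).$$
Since $\psi_2(c)\le s^2$, we also have
$$\frac\theta{\bar\theta}>\frac{\psi_2(1-c)}{\psi_2(c)}\ge\frac{2(1-s)}s .$$
Together these give the desired bound and prove (6.1).

**Step 2: summing over symbols.** Let $p_a=\mathbb P(g=a)$ and $p=\max_{a\ge1}p_a$. The cases $p=0$ and $p=1$ are immediate. Otherwise, choose $\theta$ so that $\theta\psi_3(p)=\bar\theta\psi_3(1-p)$. The hypotheses on $e$ give, pointwise,
$$\sum_{a\ge1}\sum_k\mathbf 1\{f_k=a\ne g\}\le e,\qquad\mathbf 1\{g=0\}+\sum_{a\ge1}\sum_k\mathbf 1\{g=a\ne f_k\}\le e .$$
Combine these with weights $\theta$ and $\bar\theta$, and apply (6.1) to $E=\{g=a\}$ and $F_k=\{f_k=a\}$. This yields
$$\mathbb Ee\ge\bar\theta p_0+\sum_{a\ge1}\Phi_3(p_a)\ge\frac{\Phi_3(p)}p .$$
The last step uses $\Phi_3(p_a)\ge p_a\Phi_3(p)/p$, which follows from concavity, and $\bar\theta\ge\Phi_3(p)/p$.

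By the choice of $\theta$,
$$\frac{1-p}{\mathbb Ee}\le\frac{p(1-p)}{\psi_3(p)}+\frac{p(1-p)}{\psi_3(1-p)}=\gamma(p)+\gamma(1-p),\qquad\gamma(p)=\frac{p^{1/3}+p^{2/3}+p}3 .$$
As $\gamma$ is concave, the right side is at most $2\gamma(1/2)=\Gamma/3$. ∎

The next lemma is a standard consequence of Szemerédi's regularity lemma, applied to all colour classes at once, and the counting lemma for cliques. See Komlós and Simonovits (1996) and Zhao (2023, Chapter 2). Equal part sizes are not required, and each $[d_j]$ carries its own uniform measure.

**Lemma 6.5** (Regularity and counting). *For all $m$, $C$ and $\eta>0$ there is $M$ with the following property. Given colourings $\chi_{jl}:[d_j]\times[d_l]\to[C]$ for $j<l$, and a box $B$, let $\tau_B$ be the total variation distance between the law of $(\chi_{jl}(\omega_j,\omega_l))_{j<l}$, for $\omega$ uniform in $B$, and the product of its marginals. Then some grid with at most $M$ boxes satisfies $\sum_B(|B|/|\Omega|)\tau_B\le\eta$.*

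**Lemma 6.6** (Selection). *For all $m,r,N,D$ and $\eta>0$ there is $M$ with the following property. Let $\mathcal L^{(j)}\in\mathbb L_{j,r}$ for $j=1,2,3$. Suppose $\mathcal T_1,\dots,\mathcal T_N\in\mathbb M_D$ miss a set of density at most $3\eta$. Then, for every $\mathcal A$, some selector on a grid with at most $M$ boxes satisfies*
$$\operatorname{dist}(\mathcal A,\mathcal T_\sigma)\le\frac\Gamma3\sum_{j=1}^3\operatorname{dist}(\mathcal A,\mathcal L^{(j)})+12\eta .$$

*Proof.* Let $g(\omega)$ be the least $a$ with $\mathcal T_a(\omega)=\mathcal A(\omega)$, or 0 if there is none. Define $g_j$ in the same way from $\mathcal L^{(j)}$.

On each mode-$j$ slice, $g_j$ is determined by the zero sets of $N$ tensors in $\mathbb M_{D+r}$. Apply Lemma 6.3 to each of them with tolerance $\eta/N$, and take the common refinement. We obtain a function $f_j$ with $\operatorname{dist}(f_j,g_j)\le\eta$. On each mode-$j$ slice, $f_j$ is constant on the boxes of a grid with at most $q$ parts per mode, where $q$ is bounded. The grid may vary with the slice.

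Put
$$e=\sum_{j=1}^3\big(\mathbf 1\{\mathcal A\ne\mathcal L^{(j)}\}+\mathbf 1\{f_j\ne g_j\}\big)+\mathbf 1\{\text{the cell is missed}\}.$$
Then $e\ge\sum_j\mathbf 1\{g\ne f_j\}$ and $e\ge\mathbf 1\{g=0\}$. Also,
$$\mathbb Ee\le\sum_j\operatorname{dist}(\mathcal A,\mathcal L^{(j)})+6\eta .$$

We now colour pairs of indices. For each $j\le3$ and $l\ne j$, record two things in the colour of $(\omega_j,\omega_l)$: the part containing $\omega_l$ in the grid of slice $\omega_j$, and the table $[q]^{m-1}\to\{0,\dots,N\}$ that describes $f_j$ on that slice. Pairs of modes not meeting $\{1,2,3\}$ receive a constant colour. The number of colours is bounded, and $f_j$ is a function of the colours of the pairs containing mode $j$.

Every pair of modes omits some $k\in\{1,2,3\}$. Assign its colour to a vector $\xi_k$ for one such $k$. Then $f_k$ does not depend on $\xi_k$.

Take the grid given by Lemma 6.5. Within a box $B$, couple $\xi=(\xi_1,\xi_2,\xi_3)$ with a triple $\xi'$ of independent variables so that $\mathbb P(\xi\ne\xi')\le\tau_B$. Apply Lemma 6.4 to $f_k(\xi')$, $g$ and $e+3\cdot\mathbf 1\{\xi\ne\xi'\}$. It gives an index $a\ge1$ with
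$$\mathbb P(\mathcal A\ne\mathcal T_a\mid B)\le\frac\Gamma3\big(\mathbb E[e\mid B]+3\tau_B\big).$$
Set $\sigma=a$ on $B$ and average over the boxes. The additive error is at most $3\Gamma\eta\le12\eta$. ∎
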